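\documentclass[letterpaper,11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{definition*}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CD}{\mathtt{CD}}
\newcommand{\FCD}{\mathtt{CD}^\star}
\newcommand{\LD}{\mathtt{LD}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Ind}{\mathbf{1}}

\title{Private Learnability and the Contradiction Graph:\\ A Short Proof via Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

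\begin{abstract}
Alon, Moran, Schefler and Yehudayoff characterized pure and approximate differentially private learnability by the fractional clique numbers and the clique numbers of the contradiction graph. They also showed that each of these sequences is either $2^m$ or polynomially bounded. We give a short, self-contained proof of these results.

The main step is geometric. If the fractional clique number is below $2^k$ at a single order $k$, then the class embeds in a Hilbert space with positive margin. One random halfspace then gives a polynomial bound at every order. This removes boosting, regret analysis and the representation dimension from the proof, and it lowers the degree of the polynomial. The bound on integral cliques follows by counting out-degrees in a tournament. An appendix proves the equivalence between approximate privacy and finite Littlestone dimension, which the original argument quotes.
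\end{abstract}

\section{Introduction}

A learning algorithm trained on personal records should not reveal much about any one of them. Differential privacy (DP)~\cite{DMNS06} makes this requirement precise, and it has a pure and an approximate form. The study of private PAC learning, begun in~\cite{KLNRS11}, is organized around one question:
\begin{center}
\emph{What property of a concept class decides whether it can be learned privately?}
\end{center}
For pure privacy, Beimel, Nissim and Stemmer~\cite{BNS19} answered it with the representation dimension, and Feldman and Xiao~\cite{FX15} with one-way communication complexity. For approximate privacy the answer is finite Littlestone dimension~\cite{ALMM19,BLM20}; see~\cite{MY26,DS26} for recent work on the sample complexity.

Alon, Moran, Schefler and Yehudayoff~\cite{AMSY24} expressed both answers through one object.

\begin{definition*}[Contradiction Graph~\cite{AMSY24}]
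For $\cH\subseteq\{\pm1\}^\X$ and $m\geq1$, the graph $G_m(\cH)$ has a vertex for each sequence of $m$ labeled examples that is realizable by $\cH$. Two sequences are adjacent if they give opposite labels to some point.
\end{definition*}

Write $\omega_m$ and $\omega_m^\star$ for its clique number and fractional clique number. Their theorem says that $\cH$ is pure DP learnable exactly when $\omega_m^\star$ is polynomially bounded, and that otherwise $\omega^\star_m=2^m$ for all $m$. The same holds for approximate DP and $\omega_m$. Later work applied the theorem to algorithmic stability~\cite{MSS23} and studied what else the graphs determine~\cite{CIR26}. We know of no proof other than the original one.

\paragraph{Our Contribution.}
We prove the theorem of~\cite{AMSY24} in full, with the same or better bounds, by a simpler argument.
\begin{enumerate}
\item \emph{Pure privacy.} The original proof extracts a weak learner and boosts it through a regret bound for prediction with expert advice. It then passes to the representation dimension, and invokes both the characterization and a second boosting theorem from~\cite{BNS19}. We use none of these steps. The dichotomy and the characterization come from one cycle of four short lemmas:
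\[
\omega_k^\star<2^k\ \Longrightarrow\ \text{margin}\ \Longrightarrow\ \omega_m^\star\leq\mathtt{poly}(m)\ \Longrightarrow\ \text{pure DP}\ \Longrightarrow\ \omega_m^\star=o(2^m).
\]
\item \emph{Approximate privacy.} The original proof finds a balanced point by a deletion process and then grows a mistake tree. We obtain the same bound on $\omega_m$ by orienting the edges of a clique and counting them.
\item \emph{Duality.} Finite LP duality and one compactness step replace Sion's minimax theorem and the extension theorems of Kolmogorov and Kakutani.
\end{enumerate}
The approximate case ends, as it does in~\cite{AMSY24}, with the theorem of~\cite{ALMM19,BLM20}. A reader who grants that theorem needs only Sections~\ref{sec:prelim}--\ref{sec:pure}. So that no part of the work is left inside a citation, we also give a short proof of it.

\paragraph{Organization.}
Section~\ref{sec:main} states the theorems, outlines the proofs and credits the ideas they use. Section~\ref{sec:prelim} fixes notation and proves duality. Sections~\ref{sec:approx} and~\ref{sec:pure} treat approximate and pure privacy, and Section~\ref{sec:future} discusses remaining questions. Appendix~\ref{app:LD} proves the Littlestone characterization.

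\section{Main Results}\label{sec:main}

Throughout, $\cH$ is a nonempty class and $\LD(\cH)$ is its Littlestone dimension. As in~\cite{AMSY24}, the domain $\X$ is countable in statements about learning. Theorems~\ref{thm:clique}, \ref{thm:frac} and~\ref{thm:duality} hold for every domain. All theorems in this section are due to~\cite{AMSY24}, apart from the exponent in Theorem~\ref{thm:frac} and item~3 of Theorem~\ref{thm:pure}.

\subsection{Dichotomies and Dimensions}

One always has $\omega_m\leq\omega_m^\star\leq2^m$ (Lemma~\ref{l:priors}). The \emph{clique dimension} and the \emph{fractional clique dimension} are
\[
\CD(\cH)=\sup\{m:\omega_m=2^m\},\qquad \FCD(\cH)=\sup\{m:\omega^\star_m=2^m\},
\]
where $\sup\emptyset=0$.

\begin{theorem}[Clique Number]\label{thm:clique}
Either $\omega_m=2^m$ for all $m$, or $\CD(\cH)<\infty$ and
\[\omega_m\leq(2m+1)^{\LD(\cH)}\leq(2m+1)^{\CD(\cH)}\quad\text{for all }m.\]
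\end{theorem}

\begin{theorem}[Fractional Clique Number]\label{thm:frac}
Either $\omega^\star_m=2^m$ for all $m$, or $\gamma=1/\omega_k^\star-2^{-k}$ is positive for some $k$. For every such $k$,
\[\omega_m^\star\leq2\,(2m)^{1/\gamma^2}\quad\text{for all }m.\]
\end{theorem}

The exponent obtained in~\cite{AMSY24} is $O(\gamma^{-2}\log(1/\gamma))$. Our proof goes through the following standard notion.

\begin{definition}[Margin]
The class $\cH$ has \emph{margin} $\gamma>0$ if there are unit vectors $(\varphi_x)_{x\in\X}$ in a real Hilbert space with the following property. For every realizable dataset $S$ there is a vector $v$ with $\|v\|\leq1$ such that $y\langle v,\varphi_x\rangle\geq\gamma$ for all $(x,y)\in S$.
\end{definition}

\subsubsection{Theorems~\ref{thm:clique} and~\ref{thm:frac}: Technical Overview}

When two datasets contradict each other at a point, one of them disagrees there with Littlestone's standard optimal predictor~\cite{Lit88}. That dataset is realizable by a subclass of smaller Littlestone dimension. We direct the edge toward it and bound the out-degrees by induction. A similar count of edges underlies the balanced-point lemma~\cite[Lemma~4.2]{AMSY24}. Here no balanced point has to be found.

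For fractional cliques, duality at order $k$ gives a distribution $\mu$ over hypotheses. We map a point $x$ to the function $h\mapsto h(x)$ in $L^2(\mu)$. Suppose that a convex combination of the signed examples of a realizable dataset were close to the origin. Then a typical $h\sim\mu$ would guess at chance level on that mixture, and would fit $k$ examples drawn from it with probability about $2^{-k}$. The true probability is at least $2^{-k}+\gamma$, so the convex hull avoids a ball around the origin. This is a margin.

Given a margin, the normal vector of a Gaussian halfspace needs a shift of length only $O(\sqrt{\log m}/\gamma)$ to fit $m$ examples. Such a shift costs a polynomial factor in probability.

The $k$-th moment computation is taken from~\cite[Lemma~5.1]{AMSY24}, where it produces a weak learner. The link between weak prediction and margins is classical~\cite{FS96,LS09}, and was used for local privacy in~\cite{DF19}. Shifted Gaussians are the basis of PAC-Bayes margin bounds~\cite{LST02}. Our observation is that the moment computation already gives a Euclidean margin, so nothing remains to be boosted.

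\subsection{Private Learnability: Characterizations}

\begin{theorem}[Pure DP Learnability]\label{thm:pure}
For every class $\cH$, the following are equivalent.
\begin{enumerate}
\item $\cH$ is pure DP learnable.
\item $\FCD(\cH)<\infty$.
\item $\cH$ has positive margin.
\end{enumerate}
\end{theorem}

\begin{theorem}[Approximate DP Learnability]\label{thm:approx}
A class $\cH$ is approximately DP learnable if and only if $\CD(\cH)<\infty$.
\end{theorem}

\subsubsection{Theorems~\ref{thm:pure} and~\ref{thm:approx}: Technical Overview}

The pure learner is the exponential mechanism~\cite{MT07,KLNRS11}, with an optimal fractional coloring as its base measure. Conversely, as in~\cite{BNS19}, a pure learner run on a fixed dummy input fits three quarters of any realizable dataset with constant probability. Both devices are well known; see~\cite[Section~2.1]{DS26}. It is also known that large-margin halfspaces are privately learnable~\cite{BDMN05,NUZ20}.

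At this point~\cite{AMSY24} boost in order to fit the last quarter of the dataset. We flip labels at random instead. This succeeds with probability only $\Omega(0.56^m)$, which is enough because it exceeds $2^{-m}$ for large $m$.

Theorem~\ref{thm:approx} follows because $\CD(\cH)$ and $\LD(\cH)$ are finite together.

\subsection{Strong Duality in Infinite Contradiction Graphs}

\begin{theorem}\label{thm:duality}
The fractional chromatic number of $G_m(\cH)$ is attained and equals $\omega_m^\star\leq 2^m$.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning}

\paragraph{PAC Learning.}
A \emph{hypothesis} is any $h\in\{\pm1\}^\X$. A \emph{dataset} is a sequence $S=((x_i,y_i))_{i=1}^m$ in $\X\times\{\pm1\}$, with repetitions allowed. Let $\err_S(h)$ be the number of indices $i$ with $h(x_i)\neq y_i$, and let
\[[S]=\{h\in\{\pm1\}^\X:\err_S(h)=0\}\]
be the set of hypotheses \emph{consistent} with $S$. The dataset is \emph{realizable} if $[S]$ meets $\cH$.

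For a distribution $\D$ over examples, put $L_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\neq y]$. We call $\D$ \emph{realizable} if $\inf_{h\in\cH}L_\D(h)=0$. In that case $S\sim\D^m$ is almost surely realizable, since $\Pr[h\notin[S]]\leq mL_\D(h)$ for each $h\in\cH$. A randomized algorithm $\A$ \emph{learns} $\cH$ if there are $\alpha(m),\beta(m)\to0$ such that $\Pr_{S\sim\D^m}[L_\D(\A(S))>\alpha(m)]\leq\beta(m)$ for every realizable $\D$.

\paragraph{Differential Privacy.}
The algorithm $\A$ is \emph{$(\epsilon,\delta)$-DP} if
$\Pr[\A(S)\in E]\leq e^\epsilon\Pr[\A(S')\in E]+\delta$
for all events $E$ and all datasets $S,S'$ that differ in one entry. A class is \emph{approximately DP learnable} if it has a learner that is $(\epsilon,\delta(m))$-DP on inputs of size $m$, with $\epsilon$ constant and $\delta(m)=m^{-\omega(1)}$. It is \emph{pure DP learnable} if one can take $\delta=0$. Our learners and our lower bounds work for every constant $\epsilon>0$.

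\paragraph{Littlestone Dimension.}
A \emph{mistake tree} is a complete binary tree with a point of $\X$ at each internal node and the labels $\pm1$ on the two edges leaving that node. Each branch spells out a dataset. A class $V$ \emph{shatters} the tree if it realizes every branch. The supremum of the depths of shattered trees is $\LD(V)$, with $\LD(\emptyset)=-1$.

Suppose $\LD(V)<\infty$. Following~\cite{Lit88}, let $f_V(x)$ be the label $y$ that maximizes the dimension of $\{h\in V:h(x)=y\}$, with ties going to $+1$. Put $V^x=\{h\in V:h(x)\neq f_V(x)\}$. Then
\begin{equation}\label{eq:soa}
\LD(V^x)<\LD(V)\qquad\text{for all $x$, whenever }V\neq\emptyset.
\end{equation}
Otherwise both restrictions at $x$ would shatter trees of depth $\LD(V)$, and joining these trees under the root $x$ would give a deeper shattered tree.

\subsection{Graph Theory}

A \emph{fractional clique} is a nonnegative weighting $\kappa$ of the vertices that gives each independent set weight at most $1$. The \emph{fractional clique number} is the supremum of the total weight $|\kappa|$. A \emph{fractional coloring} is a measure on independent sets under which, for each vertex, the sets containing it have mass at least $1$. The \emph{fractional chromatic number} is the infimum of the total mass.

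\subsection{The Contradiction Graph: Basic Facts}

As noted in~\cite{AMSY24}, a set of vertices of $G_m=G_m(\cH)$ is independent exactly when one hypothesis is consistent with all of them. Hence a weighting $\kappa\geq0$ is a fractional clique if and only if
\begin{equation}\label{eq:packing}
\sum_{S:\,h\in[S]}\kappa(S)\leq1\qquad\text{for every hypothesis }h.
\end{equation}
A \emph{prior} is a regular Borel probability measure on the compact product space $\{\pm1\}^\X$. We use the standard fact that the priors form a weak$^\star$ compact set.

\begin{lemma}[Fractional cliques and priors]\label{l:priors}
Let $m\geq1$.
\begin{enumerate}
\item[(a)] Let $p>0$. Suppose that for each finite set $\F$ of vertices of $G_m$ there is a prior $\mu$ with $\mu[S]\geq p$ for all $S\in\F$. Then $\omega_m^\star\leq1/p$. In particular, $\omega_m\leq\omega_m^\star\leq2^m$.
\item[(b)] There is a prior $\mu$ with $\mu[S]\geq1/\omega_m^\star$ for all vertices $S$ of $G_m$.
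\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict the sum in~\eqref{eq:packing} to $\F$ and integrate against $\mu$. This gives $p\sum_{S\in\F}\kappa(S)\leq1$ for every finite $\F$, so $|\kappa|\leq1/p$. Labeling the points that occur in $\F$ by fair coins achieves $p=2^{-m}$. Finally, the indicator of a clique is a fractional clique.

(b) Maximizing $|\kappa|$ subject to~\eqref{eq:packing}, over $\kappa\geq0$ supported on a finite nonempty $\F$, is a finite linear program of value at most $\omega_m^\star$. An optimal dual solution puts total weight at most $\omega_m^\star$ on finitely many hypotheses, and weight at least $1$ on $[S]$ for each $S\in\F$. Normalizing it shows that the sets $\{\mu:\mu[S]\geq1/\omega_m^\star\}$ have the finite intersection property. They are closed because each $[S]$ is clopen. By compactness they have a common point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
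Take $\mu$ from part (b). The image of $\omega_m^\star\mu$ under $h\mapsto\{S:h\in[S]\}$ is a fractional coloring of mass $\omega_m^\star$. Conversely, integrating the inequality $\sum_{S\in I}\kappa(S)\leq1$ over the independent sets $I$ shows that every fractional coloring has mass at least $|\kappa|$, for every fractional clique $\kappa$.
\end{proof}

\section{Approximate Privacy and Cliques}\label{sec:approx}

In this section we prove Theorems~\ref{thm:clique} and~\ref{thm:approx}. Both follow from one count.

\begin{lemma}\label{l:tournament}
If $\LD(V)\leq d$, where $d\geq0$, then every clique in $G_m(V)$ has at most $(2m+1)^d$ vertices.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=0$, then $|V|\leq1$ and the graph has no edges.

Let $d\geq1$ and let $C$ be a finite nonempty clique. For $S,S'\in C$, draw an arc $S\to S'$ if there is a point $x$ of $S$ with $(x,-f_V(x))\in S'$. Two datasets that contradict each other are joined by at least one arc. For a fixed $x$, the members of $C$ that contain $(x,-f_V(x))$ form a clique in $G_m(V^x)$. By~\eqref{eq:soa} and induction there are at most $(2m+1)^{d-1}$ of them. So every out-degree is at most $m(2m+1)^{d-1}$, and
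\[\binom{|C|}{2}\leq|C|\cdot m(2m+1)^{d-1}.\]
Therefore $|C|\leq1+2m(2m+1)^{d-1}\leq(2m+1)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Two branches of a shattered tree contradict each other at the node where they split. Thus $\omega_m=2^m$ for all $m\leq\LD(\cH)$, and $\LD(\cH)\leq\CD(\cH)$. If $\LD(\cH)=\infty$, the first alternative holds. Otherwise Lemma~\ref{l:tournament} gives $\omega_m\leq(2m+1)^{\LD(\cH)}$. This is less than $2^m$ for large $m$, so $\CD(\cH)<\infty$.
\end{proof}

The proof shows that $\CD(\cH)$ is finite if and only if $d=\LD(\cH)$ is finite. It also gives $d\leq\CD(\cH)\leq O(d\log(d+1))$, by solving $2^m\leq(2m+1)^d$. Theorem~\ref{thm:approx} is now immediate from the following theorem, which is proved in Appendix~\ref{app:LD}.

\begin{theorem}[\cite{ALMM19,BLM20}]\label{thm:LD}
A class $\cH$ is approximately DP learnable if and only if $\LD(\cH)<\infty$.
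\end{theorem}

\section{Pure Privacy and Fractional Cliques}\label{sec:pure}

The first two lemmas of this section prove Theorem~\ref{thm:frac}. The last two close the cycle that proves Theorem~\ref{thm:pure}.

\subsection{The Dichotomy}

\begin{lemma}[One small fractional clique number $\to$ margin]\label{l:margin}
If $\gamma=1/\omega_k^\star-2^{-k}>0$, then $\cH$ has margin $\gamma$.
\end{lemma}

\begin{proof}
Let $\mu$ be the prior given by Lemma~\ref{l:priors}(b) for $G_k$. Define unit vectors $\varphi_x\in L^2(\mu)$ by $\varphi_x(h)=h(x)$. Let $S=((x_i,y_i))_{i}$ be a realizable dataset of any size, and let
\[w=\sum_i p_i\,y_i\varphi_{x_i}\]
be the point of least norm in the convex hull of the vectors $y_i\varphi_{x_i}$.

Draw $k$ examples of $S$ independently according to the weights $p_i$. They form a vertex $T$ of $G_k$. A fixed hypothesis $h$ labels each draw correctly with probability $(1+w(h))/2$. Hence
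\[
2^{-k}+\gamma\ \leq\ \E_T\mu[T]\ =\ \E_{h\sim\mu}\Bigl(\frac{1+w(h)}{2}\Bigr)^k\ \leq\ 2^{-k}+\E_{h\sim\mu}|w(h)|\ \leq\ 2^{-k}+\|w\|.
\]
The second inequality holds because, for $t=|w(h)|\in[0,1]$, convexity gives $\bigl(\frac{1+t}{2}\bigr)^k\leq(1-t)2^{-k}+t$.

Thus $\|w\|\geq\gamma$. Since $w$ has least norm, $\langle w,\,y_i\varphi_{x_i}-w\rangle\geq0$ for every $i$. So $v=w/\|w\|$ satisfies $y_i\langle v,\varphi_{x_i}\rangle\geq\|w\|\geq\gamma$.
\end{proof}

\begin{lemma}[Margin $\to$ polynomial growth]\label{l:gauss}
If $\cH$ has margin $\gamma$, then $\omega_m^\star\leq2(2m)^{1/\gamma^2}$ for all $m$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:priors}(a). Given a finite set $\F$ of vertices, let $W$ be the finite-dimensional space spanned by the vectors $\varphi_x$ with $x$ occurring in $\F$. Let $g$ be a standard Gaussian vector in $W$, and let $\mu$ be the law of the hypothesis $x\mapsto\operatorname{sign}\langle g,\varphi_x\rangle$, where $\operatorname{sign}0=1$.

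Fix $S=((x_i,y_i))_{i=1}^m\in\F$ and a vector $v$ witnessing the margin on $S$. By projecting, we may assume $v\in W$. Put
\[
s=\sqrt{2\ln(2m)},\qquad a=\frac{s}{\gamma}\,v,\qquad K=\{z\in W:|\langle z,\varphi_{x_i}\rangle|<s\text{ for all }i\}.
\]
Each $\langle g,\varphi_{x_i}\rangle$ is standard normal, so $\Pr[g\in K]\geq1-me^{-s^2/2}=1/2$. If $g\in K+a$, then $y_i\langle g,\varphi_{x_i}\rangle>-s+s=0$ for all $i$, so the hypothesis is consistent with $S$. The formula for the Gaussian density and the symmetry $K=-K$ give
\[
\Pr[g\in K+a]=e^{-\|a\|^2/2}\,\E\bigl[\Ind_K(g)\,e^{-\langle a,g\rangle}\bigr]
=e^{-\|a\|^2/2}\,\E\bigl[\Ind_K(g)\cosh\langle a,g\rangle\bigr].
\]
Since $\cosh\geq1$, we get $\mu[S]\geq\frac12e^{-s^2/(2\gamma^2)}=\frac12(2m)^{-1/\gamma^2}$.
\end{proof}

Together with the bound $\omega_k^\star\leq2^k$, these two lemmas prove Theorem~\ref{thm:frac}.

\subsection{The Characterization}

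Fix $\epsilon>0$ and put $b=e^{-\epsilon/2}$. For a prior $\mu$, the \emph{exponential mechanism} $\M_\mu$ takes a dataset $S$ and outputs a hypothesis whose density with respect to $\mu$ is
\[\frac{b^{\err_S(h)}}{Z_S},\qquad\text{where}\quad Z_S=\E_{h\sim\mu}b^{\err_S(h)}\geq\mu[S].\]

\begin{lemma}[Prior $\to$ private learner]\label{l:learner}
The mechanism $\M_\mu$ is $(\epsilon,0)$-DP. For every distribution $\D$ and all $\alpha,p>0$,
\[
\Pr_{S\sim\D^m}\bigl[L_\D(\M_\mu(S))>\alpha\bigr]\leq\Pr_{S\sim\D^m}\bigl[\mu[S]<p\bigr]+\frac{e^{-(1-b)\alpha m}}{p}.
\]
\end{lemma}

\begin{proof}
Changing one example changes each of $b^{\err_S(h)}$ and $Z_S$ by a factor of at most $e^{\epsilon/2}$. This proves privacy. The probability that $\mu[S]\geq p$ and the output has loss above $\alpha$ is at most
\[
\frac1p\int_{L_\D(h)>\alpha}\E_S\bigl[b^{\err_S(h)}\bigr]\,d\mu(h)
=\frac1p\int_{L_\D(h)>\alpha}\bigl(1-(1-b)L_\D(h)\bigr)^m\,d\mu(h)
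\leq\frac{e^{-(1-b)\alpha m}}{p}.\qedhere
\]
\end{proof}

\begin{lemma}[Pure private learner $\to$ finite fractional clique dimension]\label{l:converse}
If $\cH$ is pure DP learnable, then $\omega_m^\star<2^m$ for all large $m$.
\end{lemma}

\begin{proof}
Fix a sample size $n$ at which an $(\epsilon,0)$-DP learner $\A$ has loss at most $1/4$ with probability at least $1/2$, on every realizable distribution. Fix any dataset $T_0$ of size $n$. Let $\mu$ be the law of the hypothesis obtained by drawing $h=\A(T_0)$ and then flipping each value $h(x)$ independently with probability $1/4$.

Let $S$ be a vertex of $G_m$. When run on $n$ independent uniform draws from $S$, the learner outputs a hypothesis with at most $m/4$ errors on $S$ with probability at least $1/2$. Every input differs from $T_0$ in at most $n$ entries, so privacy gives
\[\Pr[\err_S(\A(T_0))\leq m/4]\geq e^{-\epsilon n}/2.\]
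If $\err_S(h)=j\leq m/4$, then the flips make $h$ consistent with $S$ with probability at least
$(1/4)^j(3/4)^{m-j}\geq(27/256)^{m/4}$.
(Repeated examples only remove factors from this product.) By Lemma~\ref{l:priors}(a),
\[\omega_m^\star\leq2e^{\epsilon n}(256/27)^{m/4}.\]
This is $o(2^m)$ because $256/27<16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Lemma~\ref{l:converse} gives $1\Rightarrow2$, and Lemma~\ref{l:margin} gives $2\Rightarrow3$.

Assume item 3. On inputs of size $m$, run $\M_\mu$ with the prior of Lemma~\ref{l:priors}(b). A sample $S$ from a realizable distribution almost surely satisfies $\mu[S]\geq1/\omega_m^\star$. By Lemma~\ref{l:learner}, the loss exceeds $m^{-1/2}$ with probability at most $\omega_m^\star e^{-(1-b)\sqrt m}$. This tends to $0$ by Lemma~\ref{l:gauss}, which proves item 1.
\end{proof}

\section{Future Work and Open Questions}\label{sec:future}

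\paragraph{Direct Proofs.}
The authors of~\cite{AMSY24} asked how large cliques and fractional cliques give rise to hard learning tasks. For pure privacy, the proof of Lemma~\ref{l:converse} supplies an answer. Draw $S$ with probability $\kappa(S)/|\kappa|$ from a fractional clique $\kappa$ of $G_m$, and sample examples uniformly from $S$. If an $(\epsilon,0)$-DP algorithm with $n$ examples reaches loss at most $1/4$ with probability $\sigma(S)$, that proof gives $\mu[S]\geq\sigma(S)e^{-\epsilon n}(27/256)^{m/4}$. By~\eqref{eq:packing}, the average of $\sigma(S)$ is at most $e^{\epsilon n}(256/27)^{m/4}/|\kappa|$. For approximate privacy our argument still passes through mistake trees.

\begin{question}
Can a hard task for approximate DP learning be read off a large clique without first finding a shattered tree?
\end{question}

\paragraph{Quantitative Bounds.}
Our arguments do not decide two other questions from~\cite{AMSY24}. One is whether $\CD(\cH)=O(\LD(\cH))$. The other is whether the degree in Theorem~\ref{thm:frac} can be bounded in terms of $\FCD(\cH)$ alone.

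\appendix

\section{Approximate Privacy and the Littlestone Dimension}\label{app:LD}

This appendix proves Theorem~\ref{thm:LD}, which~\cite{AMSY24} use as a black box.

\subsection{Private Learning Implies Finite Littlestone Dimension}

The use of Ramsey's theorem to make a learner depend only on order comes from~\cite{ALMM19}. That proof first reduces to thresholds, and the proof in~\cite{FHMST24} develops a Ramsey theorem for trees. We avoid both steps by averaging over a random branch, so that only the levels of the tree are colored.

The contradiction comes from Hilbert's inequality~\cite{HLP52}: for all $u,v\in\mathbb{R}^n$,
\[\sum_{i\neq j}\frac{u_iv_j}{j-i}\leq\pi\|u\|_2\|v\|_2.\]
Using it against a triangular pattern, as in the next lemma, is a classical idea~\cite{KP70}.

\begin{lemma}\label{l:swap}
Let $n\geq2$, and let $P_1,\dots,P_n$ be probability measures with $P_i(E)\leq e^\epsilon P_1(E)+\delta$ for all $i$ and all events $E$. For any events $E_1,\dots,E_n$ there are $i<j$ such that
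\[P_i(E_j)-P_j(E_i)\leq\delta+\frac{\pi e^\epsilon}{\lambda_n},\qquad\text{where }\lambda_n=\frac12+\dots+\frac1n.\]
\end{lemma}

\begin{proof}
By passing to the atoms generated by the $E_j$, we may assume that the space is finite. Write the pointwise minimum $\min(P_i,e^\epsilon P_1)$ as $f_iP_1$, with $0\leq f_i\leq e^\epsilon$. The hypothesis, applied to the event $\{P_i>e^\epsilon P_1\}$, shows that this truncation removes mass at most $\delta$ from $P_i$. So $c_{ij}=\mathbb{E}_{P_1}[f_i\Ind_{E_j}]$ lies between $P_i(E_j)-\delta$ and $P_i(E_j)$. Hilbert's inequality, applied at each point of the space, gives
\[\sum_{i<j}\frac{c_{ij}-c_{ji}}{j-i}=\mathbb{E}_{P_1}\sum_{i\neq j}\frac{f_i\Ind_{E_j}}{j-i}\leq\pi e^\epsilon n.\]
Since $\sum_{i<j}1/(j-i)=n\lambda_n$, some pair $i<j$ has $c_{ij}-c_{ji}\leq\pi e^\epsilon/\lambda_n$.
\end{proof}

\begin{lemma}\label{l:lower}
Suppose $\LD(\cH)=\infty$, and let $\A$ be $(\epsilon,\delta)$-DP on inputs of size $m$. Then
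\[\sup_{\D\text{ realizable}}\ \E_{S\sim\D^m}L_\D(\A(S))\geq\frac12-m\delta.\]
\end{lemma}

\begin{proof}
We may assume that $\A$ first shuffles its input, since this affects neither privacy nor expected loss. Fix $\rho>0$, and choose $n\geq2$ with $\pi e^\epsilon/\lambda_n\leq\rho$ and $m^2/n\leq\rho$. Let $z_1,\dots,z_N$ be the examples along a uniformly random branch of a shattered tree of large depth $N$. For a set $I\subseteq\{1,\dots,N\}$ of $m$ levels, write $z_I=(z_i)_{i\in I}$. For $t\notin I$, let
\[\ell(I,t)=\Pr[\A(z_I)\text{ mislabels }z_t],\]
where the probability is over both the branch and $\A$.

Color each set $J=\{t_0<\dots<t_m\}$ of levels by the $m+1$ numbers $\ell(J\setminus\{t_r\},t_r)$, rounded down to multiples of $\rho$. The number of colors is bounded independently of $N$. For large $N$, Ramsey's theorem therefore gives a set $R$ of $n+m-1$ levels and numbers $\ell_0,\dots,\ell_m$ such that
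\[\ell_r\leq\ell(I,t)\leq\ell_r+\rho\]
whenever $I\cup\{t\}\subseteq R$ and exactly $r$ elements of $I$ are smaller than $t$.

If $t>\max I$, then the label of $z_t$ is a fair coin, independent of its point and of $z_I$. So $\ell(I,t)=1/2$, and $\ell_m\geq1/2-\rho$.

Next fix $1\leq r\leq m$. Let $K$ consist of the $r-1$ smallest and the $m-r$ largest elements of $R$, and let $s_1<\dots<s_n$ be the remaining elements. Let $P_i$ be the joint law of the branch and the hypothesis $\A(z_{K\cup\{s_i\}})$. Let $E_j$ be the event that the hypothesis mislabels $z_{s_j}$. On each fixed branch these inputs differ in at most one example, so Lemma~\ref{l:swap} applies. For all $i<j$ we have $P_i(E_j)\geq\ell_r$ and $P_j(E_i)\leq\ell_{r-1}+\rho$. Hence $\ell_r-\ell_{r-1}\leq\delta+2\rho$, and
\[\ell_r\geq\tfrac12-\rho-m(\delta+2\rho)\qquad\text{for all }0\leq r\leq m.\]

Finally, given the branch, let $\D$ be the law of $z_t$ for a uniform $t\in R$. This distribution is realizable. The levels of $m$ training examples and one test example are independent of the branch, and they are distinct except with probability at most $m^2/n\leq\rho$. So the expected loss of $\A$, averaged over the branch, is at least $1/2-m\delta-(2m+2)\rho$. Let $\rho\to0$.
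\end{proof}

An approximate DP learner has expected loss at most $\alpha(m)+\beta(m)\to0$, and it has $m\delta(m)\to0$. By Lemma~\ref{l:lower}, no such learner exists when $\LD(\cH)=\infty$.

\subsection{Finite Littlestone Dimension Implies Private Learning}

This direction is a condensed form of the argument of~\cite{BLM20}. The idea of forcing a mistake at a point where two independent runs disagree is theirs.

\begin{lemma}[Global stability]\label{l:stable}
Let $\LD(\cH)=d<\infty$. There is a randomized algorithm $\B$, taking $2^d$ examples, with the following property. For every realizable $\D$ and $0<\alpha\leq1/2$, some hypothesis $f$ with $L_\D(f)\leq2\alpha$ satisfies
\[\Pr_{S\sim\D^{2^d}}[\B(S)=f]\geq\eta(\alpha):=\frac{(\alpha/4)^{2^{d+1}}}{d+1}.\]
\end{lemma}

\begin{proof}
Enumerate $\X$. We define random classes $V_0=\cH,V_1,\dots,V_{d+1}$. To draw $V_{k+1}$, draw independent copies $V,V'$ of $V_k$ and toss a fair coin. On heads, let $x$ be the point of a fresh example from $\D$. On tails, let $x$ be the first point where $f_V$ and $f_{V'}$ differ, or the first point of $\X$ if they agree everywhere. Set $V_{k+1}=V^x$.

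Drawing $V_k$ uses fewer than $2^k$ examples, and $V_{d+1}=\emptyset$ by~\eqref{eq:soa}. The algorithm $\B$ outputs $f_{V_k}$ for a uniformly random $k\in\{0,\dots,d\}$.

Fix $c\in\cH$ with $L_\D(c)\leq\alpha$. Call $f$ \emph{close} if $\Pr_\D[f(x)\neq c(x)]\leq\alpha$. A close hypothesis has loss at most $2\alpha$. Put $p_k=\Pr[c\in V_k]$, and let $\tau$ be the supremum of $\Pr[f_{V_k}=f]$ over $k\leq d$ and close $f$. The event $c\in V\cap V'$ has probability $p_k^2$, and it splits into three cases.
\begin{itemize}
\item $f_V=f_{V'}$ and this hypothesis is close. This case has probability at most $\tau$.
\item $f_V=f_{V'}$ and this hypothesis is not close. Given this case, with probability at least $\alpha/2$ the coin shows heads and $c\in V^x$.
\item $f_V\neq f_{V'}$. At their first disagreement, $c$ differs from exactly one of them. Given this case, by the symmetry between $V$ and $V'$, with probability $1/4\geq\alpha/2$ the coin shows tails and $c\in V^x$.
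\end{itemize}
Hence $p_{k+1}\geq\frac\alpha2(p_k^2-\tau)$ for $k\leq d$.

Let $q_k=(\alpha/4)^{2^k-1}$, so that $q_0=p_0=1$ and $q_{k+1}=\frac\alpha4q_k^2$. If $\tau\leq q_d^2/2$, then induction gives $p_k\geq q_k$ for all $k\leq d+1$, contradicting $p_{d+1}=0$. So $\tau>q_d^2/2\geq(\alpha/4)^{2^{d+1}}$, which proves the lemma.
\end{proof}

\paragraph{The learner.}
Fix $\epsilon>0$ and $m\geq2$. Put $\alpha=m^{-2}$ and $N=\lceil4m/\eta(\alpha)\rceil$, which is polynomial in $m$. Run $\B$ on $N$ disjoint blocks of examples. Form a list as follows, using a variant of the private histogram of~\cite{KKMN09}. A hypothesis that was output $j$ times is included, independently of the others, with probability
\[\theta_j=\frac{1}{1+e^{\epsilon(m-j)}}\quad(j\geq1),\qquad\theta_0=0.\]
Let $\mu$ be uniform on the list, or any fixed prior if the list is empty. Output $\M_\mu(S)$, where $S$ consists of $m$ further examples.

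\paragraph{Privacy.}
Fix the random choices of $\B$. Changing one example in a block changes at most two counts, each by one. For $j\geq1$, the ratios $\theta_{j+1}/\theta_j$ and $(1-\theta_j)/(1-\theta_{j+1})$ lie in $[1,e^\epsilon]$. Also $\theta_1-\theta_0\leq e^{-\epsilon(m-1)}$. So each of the two affected inclusion decisions is $(\epsilon,e^{-\epsilon(m-1)})$-DP. Privacy parameters add over independent releases~\cite{DR14}, so the list is $(2\epsilon,2e^{-\epsilon(m-1)})$-DP. The last step uses separate examples and is $(\epsilon,0)$-DP for every list. The whole learner therefore has the same guarantee as the list.

\paragraph{Accuracy.}
Let $\D$ be realizable and take $f$ from Lemma~\ref{l:stable}. Its count is binomial with mean at least $4m$. By Chebyshev's inequality, the count is at least $2m$ except with probability $1/m$. In that case $f$ is listed except with probability $e^{-\epsilon m}$. Moreover, $f\in[S]$ except with probability $2\alpha m=2/m$. When all of this happens, $\mu[S]\geq1/N$. By Lemma~\ref{l:learner}, applied conditionally on the list, the loss exceeds $m^{-1/2}$ with probability at most
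\[\frac3m+e^{-\epsilon m}+Ne^{-(1-b)\sqrt m},\]
which tends to $0$.

Given $n$ examples, use the largest $m\geq2$ with $2^dN+m\leq n$, and output a fixed hypothesis if there is none. Then $m=n^{\Omega(1)}$, so the additive privacy parameter is $n^{-\omega(1)}$. This completes the proof of Theorem~\ref{thm:LD}. \qed

\end{document}
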